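\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Err}{Err}

\title{Uniform Approximations for Gaussian Matrices\\ with Arbitrarily Correlated Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

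\begin{document}
\maketitle

\begin{abstract}
Cherapanamjeri and Nelson showed that a short stack of randomized Hadamard transforms sends every unit vector to a vector whose entries look Gaussian to a Lipschitz test function. We ask which property of the Hadamard transform is responsible, and find that two second-moment bounds are enough. Let $A$ be any $n\times d$ matrix with jointly Gaussian entries whose rows are standard normal vectors, with arbitrary correlations between rows. We prove that the empirical distribution of the entries of $Az$ is within Wasserstein distance $\eps$ of the standard normal, for all unit vectors $z$ at once, when
\[
n=\widetilde\Omega\big(\eps^{-2}(\norm{\E AA^\top}+\norm{\Cov(A)})\big).
\]
Neither term can be dropped. A version for arbitrary sets of inputs extends the entropy bound of Krahmer, Mendelson and Rauhut from the function $t^2$ to all Lipschitz functions. We give two applications. For every representation of a finite group, we determine up to logarithmic factors how many random orbits make all projections Gaussian to a fixed accuracy. For partial Gaussian circulant matrices, we prove the $\ell_1/\ell_2$ restricted isometry property with $\widetilde O(s/\eps^2)$ arbitrarily chosen rows, without the earlier restriction $s\lesssim\sqrt d$. The main tool is a new subgaussian increment inequality, which depends only on the direction of the difference of two inputs.
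\end{abstract}

\section{Introduction}
\label{sec:intro}

A matrix $A$ with about $d/\eps^2$ independent standard normal rows in $\R^d$ does more than preserve lengths. For every unit vector $z$, the histogram of the entries of $Az$ is close to the normal distribution. This stronger property is what one needs when a nonlinearity is applied to $Az$, as in random features or embeddings into $\ell_1$. Since dense matrices are slow to apply, one would like structured matrices to have it too.

Cherapanamjeri and Nelson \cite{CN} proved it for Randomized Hadamard Transforms (RHTs). Let $H$ be the $d\times d$ Walsh--Hadamard matrix with entries $\pm1$, let $D^1,\dots,D^m$ be independent diagonal matrices with standard normal diagonals, and stack $HD^1,\dots,HD^m$ to form $A$. Their theorem says that, for a fixed $1$-Lipschitz $f$ and with probability $1-\delta$, the average of $f$ over the entries of $Az$ is within $\eps$ of its expectation throughout the unit ball, provided that
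\begin{equation}
\label{eq:CN}
m\ge C\eps^{-2}\log^5(d/\eps)\log(1/\delta).
\end{equation}

The rows of this matrix are standard normal vectors, but they are strongly dependent. The same is true of Gaussian circulant and Toeplitz matrices, and of the orbit of a Gaussian vector under a group of rotations. The proof in \cite{CN} uses a further feature of RHTs which these examples lack: their \emph{columns} are independent. This raises the question of how much structure is really needed. \emph{Which correlations between standard normal rows are compatible with uniform Gaussian approximation?}

Call a random $n\times d$ matrix $A$ a \emph{row-standard Gaussian matrix} if its entries are jointly Gaussian and each of its rows $a_1,\dots,a_n$ has law $\mathcal N(0,I_d)$. For $T\subseteq\R^d$ and $Z\sim\mathcal N(0,1)$, put
\[
\Err(A,T)\coloneqq\sup_{z\in T}\ \sup_{f\text{ $1$-Lipschitz}}\ \abs*{\frac1n\sum_{k=1}^n f(\inp{a_k}{z})-\E f(\norm z Z)}.
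\]
The inner supremum is the $1$-Wasserstein distance between the empirical distribution of the entries of $Az$ and $\mathcal N(0,\norm z^2)$. Let $\Cov(A)$ be the $nd\times nd$ covariance matrix of the entries of $A$, and define
\[
\kappa(A)\coloneqq\norm{\E AA^\top}+\norm{\Cov(A)}.
\]
Our main result is that a bound on this one number suffices.

\begin{theorem}
\label{thm:ball}
Let $A$ be an $n\times d$ row-standard Gaussian matrix and let $\eps,\delta\in(0,1/2)$. Then $\Err(A,\{z:\norm z\le1\})\le\eps$ with probability at least $1-\delta$, provided that
\[
n\ge C\eps^{-2}\,\kappa(A)\,\big(\log^3(d/\eps)\log(1/\eps)+\log(1/\delta)\big).
\]
\end{theorem}

A matrix with independent entries has $\kappa=d+1$. A stack of RHTs has $\E AA^\top=dI$ and uses each Gaussian variable $d$ times, so it has $\kappa=2d$. Theorem~\ref{thm:ball} therefore accounts for the similar behavior of the two ensembles. It also improves the logarithms in \eqref{eq:CN}, and it holds for all $f$ simultaneously. More generally, a stack of $m$ independent copies of any $n_0\times d$ row-standard Gaussian block $A_0$ has $\kappa\le\norm{\E A_0A_0^\top}+n_0\le2\E\norm{A_0}^2$. So the theorem of \cite{CN} remains true when $HD$ is replaced by any such block with $\E\norm{A_0}^2=O(n_0)$.

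Neither term of $\kappa$ can be dropped, and joint Gaussianity is needed. One logarithmic factor is also needed, although we do not determine the best power. Examples are given in Appendix~\ref{sec:opt}.

We deduce Theorem~\ref{thm:ball} from a result about arbitrary sets of inputs. The matrix $A$ defines a norm
\[
\norm z_A\coloneqq\big(\norm{\Cov(Az)}/n\big)^{1/2}
\]
on $\R^d$. For nonempty $T\subseteq\Sph$ with $T=-T$, define its set of secants, and their radius and entropy integral, by
\begin{gather*}
T^*\coloneqq\Big\{\lambda\frac{x-y}{\norm{x-y}}:x\ne y\in T,\ 0\le\lambda\le1\Big\},\\
r\coloneqq\sup_{b\in T^*}\norm b_A,\qquad
\cD\coloneqq\int_0^\infty\sqrt{\log N(T^*,\norm\cdot_A,u)}\,du.
\end{gather*}

\begin{theorem}
\label{thm:sets}
Let $A$ be a row-standard Gaussian matrix, let $T$ be as above and let $\eps,\delta\in(0,1/2)$. Then $\Err(A,T)\le\eps$ with probability at least $1-\delta$, provided that
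\[
\cD^2\log(1/\eps)+r^2\log(1/\delta)\le c\eps^2.
\]
\end{theorem}

Apart from \cite{CN}, the closest earlier result is the bound of Krahmer, Mendelson and Rauhut \cite{KMR} for chaos processes. It shows that $A/\sqrt n$ preserves squared lengths on $T^*$ up to $\eps$ under the same condition without the factor $\log(1/\eps)$. Its proof uses decoupling, and so depends on the test function being quadratic. By Theorem~\ref{thm:sets}, the entropy estimates used to prove a restricted isometry property for such a matrix also control the whole histogram of its output. For independent rows, uniform Wasserstein bounds are well understood; see Bartl and Mendelson \cite{BM}. We know of no earlier result of this kind for general correlations, beyond the net argument recalled in Section~\ref{sec:overview}.

\subsection{Random Orbits}

The rows of $HD$ are the orbit of one Gaussian vector under a group of diagonal sign matrices. Consider instead any finite group $\Gamma$ acting orthogonally on $\R^d$. Draw independent $g^1,\dots,g^m\sim\mathcal N(0,I_d)$, and let $A$ have the $m\abs\Gamma$ rows $\gamma g^j$. The number of orbits needed for uniform Gaussian approximation is governed by
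\[
\Lambda\coloneqq\max_\rho\frac{\text{multiplicity of $\rho$ in $\mathbb C^d$}}{\dim\rho},
\]
where $\rho$ runs over the complex irreducible representations of $\Gamma$.

\begin{theorem}
\label{thm:orbits}
Let $\eps,\delta\in(0,1/2)$. Then $\Err(A,\Sph)\le\eps$ with probability at least $1-\delta$, provided that
\[
m\ge C\eps^{-2}(1+\Lambda)\big(\log^3(d/\eps)\log(1/\eps)+\log(1/\delta)\big).
\]
Conversely, if $\Lambda>4$, then $\E\Err(A,\Sph)\ge c\min(1,\sqrt{\Lambda/m})$ for every $m$.
\end{theorem}

Thus the answer is $\widetilde\Theta(\Lambda/\eps^2)$ when $\Lambda>4$ and $\eps$ is small. When $\Lambda\le4$, polylogarithmically many orbits give any fixed accuracy. Dense Gaussian matrices correspond to the trivial group, for which $\Lambda=d$, and RHTs have $\Lambda=1$. The regular representation of every finite group also has $\Lambda=1$. Taking $f(t)=\abs t$, we find that convolution with $m=\widetilde O(\eps^{-2})$ random filters embeds $\ell_2(\Gamma)$ equivariantly into $\ell_1(\Gamma\times[m])$ with distortion $1+\eps$, whether or not $\Gamma$ is abelian.

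\subsection{Partial Circulant Matrices}

A matrix has the $\ell_1/\ell_2$ restricted isometry property if $\norm{Az}_1$ is nearly proportional to $\norm z$ on $s$-sparse vectors. This property is a standard route to guarantees in one-bit compressed sensing. Dirksen, Jung and Rauhut \cite{DJR} proved it for randomly subsampled Gaussian circulant matrices. Their number of rows is essentially optimal, but their result requires $s\lesssim\sqrt d$. At the cost of logarithmic factors, we remove this restriction and allow any fixed set of rows.

\begin{theorem}
\label{thm:circ}
Let $d\ge2$, $g\sim\mathcal N(0,I_d)$ and $\eps,\delta\in(0,1/2)$. Fix $\Omega\subseteq\mathbb Z_d$ of size $n$, and let $A=(g_{k-i})_{k\in\Omega,\,i\in\mathbb Z_d}$. Suppose that
\[
n\ge C\eps^{-2}s\,\big(\log^2(2s)\log^2(d)\log(1/\eps)+\log(1/\delta)\big).
\]
Then, with probability at least $1-\delta$, the set $T$ of $s$-sparse unit vectors satisfies $\Err(A,T)\le\eps$. In particular,
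\[
\abs*{\tfrac1n\norm{Az}_1-\sqrt{2/\pi}\,\norm z}\le\eps\norm z\qquad\text{for every $s$-sparse }z.
\]
\end{theorem}

Up to the factor $\log(1/\eps)$, this is the number of rows used in \cite{KMR} for the ordinary restricted isometry property.

\paragraph{Organization:} Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:proof} proves Theorems~\ref{thm:ball} and~\ref{thm:sets}, and Sections~\ref{sec:orbits} and~\ref{sec:circ} treat the applications. Appendix~\ref{sec:opt} discusses the hypotheses, and Appendix~\ref{sec:tools} states the published results that we use.

\paragraph{Notation:} The letters $C,c$ denote positive absolute constants that may change between occurrences, and tildes hide logarithmic factors. We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm\cdot_F$ for the Frobenius norm. The subgaussian norm is $\norm X_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$. The least number of closed $\Delta$-balls of radius $u$ needed to cover $S$ is $N(S,\Delta,u)$. The Jacobian matrix of a vector field $V$ is $DV$.

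\section{Proof Overview}
\label{sec:overview}

We first fix a representation of $A$, which is used throughout. There are a standard normal vector $g\in\R^L$ and deterministic $d\times L$ matrices $U_k$ with $a_k=U_kg$ and $U_kU_k^\top=I_d$. Let $M_z$ be the $n\times L$ matrix with rows $z^\top U_k/\sqrt n$. It depends linearly on $z$, and
\begin{equation}
\label{eq:M}
Az=\sqrt n\,M_zg,\qquad\norm{M_z}=\norm z_A,\qquad\norm{M_z}_F=\norm z.
\end{equation}
For a $1$-Lipschitz $f$, write
\[
F_f(z)\coloneqq\frac1n\sum_{k=1}^nf(\inp{a_k}z).
\]

By Cauchy--Schwarz, $F_f(z)$ is a $\norm z_A$-Lipschitz function of $g$, so it concentrates at scale $\norm z_A$. A union bound over a net of the sphere therefore works when $n$ exceeds $d\cdot\sup_z\norm{\Cov(Az)}$. For RHTs this is $d^2$ rows. Symmetrization and contraction, which give the right answer for dense matrices, need independent rows. The argument of \cite{CN} splits $z$ into groups of coordinates of comparable size and exposes the corresponding columns in turn. This needs independent columns.

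The remaining option is chaining, for which we must bound $F_f(x)-F_f(y)$ when $\norm{x-y}_A$ is small. Such $x$ and $y$ can be far apart in the Euclidean norm, so the summands $f(\inp{a_k}x)$ and $f(\inp{a_k}y)$ need not be close. The Lipschitz constant of the increment as a function of $g$ need not be small either.

\subsection{Our Approach}

We move from $y$ to $x$ along the straight chord $z_s=\frac{x+y}2+sb$, where $b=\frac{x-y}2$. The chord passes inside the sphere, and we make up for the lost variance by smoothing $f$ with a Gaussian of variance $1-\norm{z_s}^2$. With this correction, the derivative along the chord is exactly a Gaussian divergence
\[
\inp g{V(g)}-\tr DV(g).
\]
Both $V$ and $DV$ contain the factor $M_b^\top$, so both are small when $\norm b_A$ is small.

Divergences include centered quadratic forms, and in general they have only exponential tails. That would not be enough for chaining. Here, however, $V$ is bounded and $DV$ has the fixed matrix $M_{z_s}$ as a right factor. To obtain failure probability $e^{-p}$, we condition on the top $p$ singular directions of this matrix. Those directions contribute little because $V$ is bounded. In the remaining directions $V$ varies slowly enough for a change of variables. Conditioning on heavy directions is a basis-free form of the conditioning in \cite{CN}. The outcome is
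\begin{equation}
\label{eq:incr}
\norm{F_f(x)-F_f(y)}_{\psi_2}\le C\,\frac{\norm{x-y}_A}{\norm{x-y}}\qquad(x\ne y\in\Sph).
\end{equation}
The decomposition into the orthogonal vectors $x+y$ and $x-y$ goes back to Schechtman's increment inequality for independent Gaussian entries \cite{Sch}.

The denominator in \eqref{eq:incr} cannot be removed (Appendix~\ref{sec:opt}), but it costs little. Suppose the right side of \eqref{eq:incr} is large for all pairs of points in a set. Then covering any part of that set in the norm $\norm\cdot_A$ also halves its Euclidean diameter. After $\log(1/\eps)$ halvings, we reach the scale below which the Lipschitz property of $f$ suffices.

\section{Proof of Uniform Gaussian Approximation}
\label{sec:proof}

We begin with the tail bound for divergences. Bounding their exponential moments by a Gaussian change of variables is a classical device; see \cite{UZ}.

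\begin{lemma}
\label{lem:div}
Let $V:\R^L\to\R^L$ be continuously differentiable, and let $Q$ be a fixed matrix with $L$ columns and $\norm Q_F\le1$. Suppose that
\[
\norm{V(h)}\le1\quad\text{and}\quad\norm{DV(h)w}\le\norm{Qw}\qquad\text{for all }h,w\in\R^L.
\]
Then $S\coloneqq\inp g{V(g)}-\tr DV(g)$ satisfies $\norm S_{\psi_2}\le C$.
\end{lemma}

\begin{proof}
The hypothesis gives $\norm{DV}_F\le1$ everywhere. Fix an integer $p\ge1$. Let $P$ be the orthogonal projection onto the top $\min(p,L)$ eigenvectors of $Q^\top Q$, and let $P'=I-P$. Since $\norm Q_F\le1$, we have $\norm{QP'}\le p^{-1/2}$. Write $S=S_1+S_2$, where
\[
S_1=\inp{Pg}{V}-\tr(P\,DV\,P),\qquad S_2=\inp{P'g}{V}-\tr(P'\,DV\,P').
\]
By Cauchy--Schwarz, $\abs{S_1}\le\norm{Pg}+\sqrt p$. Gaussian concentration (Theorem~\ref{thm:conc}) then gives
\[
\Prob\{\abs{S_1}\ge4\sqrt p\}\le e^{-2p}.
\]

For $S_2$, condition on $Pg$ and consider $W(h)=P'V(Pg+h)$ as a vector field on the range of $P'$. It satisfies
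\[
\norm W\le1,\qquad\norm{DW}_F\le1,\qquad\norm{DW}\le p^{-1/2}.
\]
Moreover $S_2=\inp h{W(h)}-\tr DW(h)$ at the standard normal vector $h=P'g$.

Let $\abs\lambda\le\sqrt p/2$. Then $\lambda W$ is $\frac12$-Lipschitz, so $h\mapsto h-\lambda W(h)$ is a diffeomorphism with positive Jacobian determinant. Changing variables in the integral of the Gaussian density gives
\[
1=\E_h\Big[\det(I-\lambda DW)\exp\big(\lambda\inp hW-\lambda^2\norm W^2/2\big)\Big].
\]
A matrix $B$ with $\norm B\le1/2$ satisfies $\abs{\tr B^j}\le2^{2-j}\norm B_F^2$ for $j\ge2$. Hence
\[
\log\det(I-B)=-\sum_{j\ge1}\frac{\tr B^j}j\ge-\tr B-\norm B_F^2.
\]
The last two displays show that $\E_he^{\lambda S_2}\le e^{3\lambda^2/2}$. Markov's inequality with $\lambda=\pm\sqrt p/2$ yields
\[
\Prob\{\abs{S_2}\ge3\sqrt p\}\le2e^{-3p/2+3p/8}\le2e^{-p}.
\]
Thus $\Prob\{\abs S\ge7\sqrt p\}\le3e^{-p}$ for every integer $p\ge1$, which proves the lemma.
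\end{proof}

Next we prove the increment inequality.

\begin{lemma}
\label{lem:incr}
There is an absolute constant $C_0$ such that, for all distinct $x,y\in\Sph$ and all $1$-Lipschitz $f$,
\[
\norm{F_f(x)-F_f(y)}_{\psi_2}\le C_0\,\frac{\norm{x-y}_A}{\norm{x-y}}.
\]
If $f'$ is also $1$-Lipschitz, the right side may be replaced by $C_0\norm{x-y}_A$.
\end{lemma}

\begin{proof}
Put $b=(x-y)/2$. For $s\in[-1,1]$, define
\begin{gather*}
z_s=\frac{x+y}2+sb,\qquad\tau_s=(1-s^2)\norm b^2,\qquad f_s(t)=\E f(t+\sqrt{\tau_s}\,Z),\\
G(s)=\frac1n\sum_{k=1}^nf_s(\inp{a_k}{z_s}).
\end{gather*}
The function $G$ is continuous, with $G(1)=F_f(x)$ and $G(-1)=F_f(y)$. For $\abs s<1$, the function $f_s$ is smooth and $\abs{f_s'}\le1$. Gaussian integration by parts gives
\[
\abs{f_s''(t)}=\tau_s^{-1/2}\abs{\E[Zf'(t+\sqrt{\tau_s}Z)]}\le\tau_s^{-1/2}.
\]
By the heat equation, $\partial_sf_s=-s\norm b^2f_s''$. Writing $X_k=\inp{a_k}{z_s}$, we obtain
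\begin{equation}
\label{eq:Gprime}
G'(s)=\frac1n\sum_{k=1}^n\Big(f_s'(X_k)\inp{a_k}b-s\norm b^2f_s''(X_k)\Big).
\end{equation}

Now fix $s\in(-1,1)$ and consider the vector field
\[
V(g)=\frac1n\sum_{k=1}^nf_s'(X_k)\,U_k^\top b=\frac1{\sqrt n}M_b^\top\big(f_s'(X_k)\big)_{k\le n}.
\]
Its Jacobian is
\[
DV(g)=\frac1n\sum_{k=1}^nf_s''(X_k)\,(U_k^\top b)(U_k^\top z_s)^\top=M_b^\top\Diag\big(f_s''(X_k)\big)M_{z_s}.
\]
Since $U_kU_k^\top=I$ and $\norm x=\norm y$, we have $\inp{U_k^\top b}{U_k^\top z_s}=\inp b{z_s}=s\norm b^2$ for every $k$. Comparing with \eqref{eq:Gprime},
\[
G'(s)=\inp g{V(g)}-\tr DV(g).
\]
By \eqref{eq:M},
\[
\norm V\le\norm b_A,\qquad\norm{DV\,w}\le\norm b_A\tau_s^{-1/2}\norm{M_{z_s}w},\qquad\norm{M_{z_s}}_F\le1.
\]
As $\tau_s\le1$, Lemma~\ref{lem:div} applies to $V\sqrt{\tau_s}/\norm b_A$ with $Q=M_{z_s}$. It gives $\norm{G'(s)}_{\psi_2}\le C\norm b_A\tau_s^{-1/2}$. By the triangle inequality,
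\[
\norm{G(1)-G(-1)}_{\psi_2}\le C\,\frac{\norm b_A}{\norm b}\int_{-1}^1\frac{ds}{\sqrt{1-s^2}}=C\pi\,\frac{\norm{x-y}_A}{\norm{x-y}}.
\]
If $f'$ is $1$-Lipschitz, then $\abs{f_s''}\le1$, and the same argument applies with $1$ in place of $\tau_s^{-1/2}$.
\end{proof}

For the rest of the proof of Theorem~\ref{thm:sets}, let $T_0$ be a maximal subset of $T$ whose pairwise Euclidean distances exceed $\eps$. This set is finite, and every point of $T$ is within $\eps$ of it. Equip it with the pseudometric
\[
\Delta(x,y)\coloneqq\sup_{f\text{ $1$-Lipschitz}}\norm{F_f(x)-F_f(y)}_{\psi_2}.
\]

\begin{claim}
\label{clm:cover}
Let $J=\lceil\log_2(2/\eps)\rceil$. For every $u>0$,
\[
N(T_0,\Delta,C_0u)\le N(T^*,\norm\cdot_A,u/4)^J.
\]
\end{claim}

\begin{proof}
Let $S$ be a maximal subset of $T_0$ whose pairwise $\Delta$-distances exceed $C_0u$. It suffices to bound $\abs S$. By Lemma~\ref{lem:incr},
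\begin{equation}
\label{eq:sep}
\norm{x-y}_A\ge u\norm{x-y}\qquad\text{for all }x,y\in S.
\end{equation}
Suppose that $S'\subseteq S$ has Euclidean diameter at most $R$, and pick $x_0\in S'$. Then $(S'-x_0)/R\subseteq T^*$. So $S'$ splits into at most $N(T^*,\norm\cdot_A,u/4)$ parts of $\norm\cdot_A$-diameter at most $uR/2$. By \eqref{eq:sep}, each part has Euclidean diameter at most $R/2$.

Start with $S'=S$ and $R=2$, and apply this step $J$ times. The final parts have diameter at most $\eps$, so each contains at most one point of $T_0$.
\end{proof}

We also need to vary the test function. Put $X(z,f)\coloneqq F_f(z)-\E f(Z)$. Since $T=-T$, we have $T\subseteq T^*$, and hence $\norm z_A\le r$ on $T$.

\begin{claim}
\label{clm:f}
For $z\in T$ and $1$-Lipschitz $f,\tilde f$,
\[
\norm{X(z,f)}_{\psi_2}\le Cr\qquad\text{and}\qquad\norm{X(z,f)-X(z,\tilde f)}_{\psi_2}\le Cr\norm{f-\tilde f}_\infty.
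\]
\end{claim}

\begin{proof}
The first bound is Theorem~\ref{thm:conc}. For the second, let $\varphi=f-\tilde f$ and $p=\norm{\Cov(Az)}=n\norm z_A^2$. The Gaussian H\"older inequality (Theorem~\ref{thm:holder}) and Hoeffding's lemma give, for all real $\lambda$,
\[
\E e^{\lambda(X(z,f)-X(z,\tilde f))}\le\Big(\E e^{(p\lambda/n)(\varphi(Z)-\E\varphi(Z))}\Big)^{n/p}\le e^{\lambda^2\norm z_A^2\norm\varphi_\infty^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
After rescaling $\eps$ by a constant, it is enough to show that $\Err(A,T)\le C\eps$ with probability $1-\delta$ when
\[
\cD^2\log(1/\eps)+r^2\log(1/\delta)\le\eps^2.
\]
Since $0\in T^*$, at least two balls of any radius less than $r/2$ are needed to cover $T^*$. Hence $r\le C\cD$.

\paragraph{Chaining.} Let $K=\sqrt{2\log(1/\eps)}$. Let $\cF$ be the class of $1$-Lipschitz functions that vanish at $0$ and are constant on each of $(-\infty,-K]$ and $[K,\infty)$. Piecewise linear approximation on a grid gives $\log N(\cF,\norm\cdot_\infty,u)\le C(1+K/u)$. Also let $\omega(t)=\max(\abs t-K,0)$, so that $\E\omega(Z)\le e^{-K^2/2}=\eps$.

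Consider the process $X$ on $T_0\times(\cF\cup\{\omega\})$, with the pseudometric given by the $\psi_2$ norms of its increments. By Claim~\ref{clm:f}, its diameter is at most $Cr$. By Claims~\ref{clm:cover} and~\ref{clm:f}, its entropy integral is at most
\[
C\sqrt J\,\cD+Cr\int_0^C\sqrt{1+K/u}\,du\le C\cD\sqrt{\log(1/\eps)}.
\]
The process vanishes at $f=0$. So Dudley's inequality (Theorem~\ref{thm:dudley}) gives, with probability at least $1-\delta/2$,
\[
\sup_{z\in T_0}\ \sup_{f\in\cF\cup\{\omega\}}\abs{X(z,f)}\le C\big(\cD\sqrt{\log(1/\eps)}+r\sqrt{\log(1/\delta)}\big)\le C\eps.
\]

\paragraph{All test functions.} Let $f$ be $1$-Lipschitz. We may assume that $f(0)=0$. Let $\tilde f\in\cF$ agree with $f$ on $[-K,K]$, so that $\abs{f-\tilde f}\le\omega$. On the event above, every $z\in T_0$ satisfies
\[
\abs{X(z,f)}\le\abs{X(z,\tilde f)}+X(z,\omega)+2\E\omega(Z)\le C\eps.
\]

\paragraph{All inputs.} By Theorem~\ref{thm:kmr} and \eqref{eq:M}, the variable $Y=\sup_{b\in T^*}\norm{M_bg}$ has expectation at most $C(1+\cD)\le C$. It is $r$-Lipschitz in $g$, so $Y\le C$ with probability at least $1-\delta/2$. Given $z\in T$, choose $z_0\in T_0$ with $\norm{z-z_0}\le\eps$. Then $(z-z_0)/\eps\in T^*$, and for every $1$-Lipschitz $f$,
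\[
\abs{X(z,f)-X(z_0,f)}\le\frac{\norm{A(z-z_0)}}{\sqrt n}\le\eps Y\le C\eps.
\]
A union bound over the two events finishes the proof.
\end{proof}

It remains to estimate the entropy integral of the whole ball.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
If $\norm z\le1$ and $f$ is $1$-Lipschitz, then so is $t\mapsto f(\norm zt)$. It therefore suffices to treat $T=\Sph$, for which $T^*$ is the unit ball. Put $v=\kappa(A)/n$, which is at most $1$ by hypothesis. Since $\Cov(Az)$ is a compression of $\Cov(A)$ for each unit vector $z$, we have $r^2\le v$.

Let $\xi\sim\mathcal N(0,I_d)$ and $\ell=\E\norm\xi_A=\E\norm{\sum_i\xi_iM_{e_i}}$. The two variance matrices of this Gaussian series are
\[
\sum_{i=1}^dM_{e_i}M_{e_i}^\top=\frac1n\E AA^\top,\qquad\sum_{i=1}^dM_{e_i}^\top M_{e_i}=\frac1n\sum_{k=1}^nU_k^\top U_k.
\]
If $U$ is the matrix obtained by stacking the $U_k$, the second of these is $U^\top U/n$, while $UU^\top=\Cov(A)$. So both variance matrices have norm at most $v$. Both have trace $d$, and hence the traces of their $p$th powers are at most $dv^{p-1}$. Theorem~\ref{thm:nck} with $p=\lceil\log(ed/v)\rceil$ gives
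\[
\ell\le C\sqrt{v\log(ed/v)}.
\]

By Theorem~\ref{thm:sudakov} and the usual volume bound,
\[
\log N(T^*,\norm\cdot_A,u)\le\min\big\{C\ell^2/u^2,\ d\log(1+2r/u)\big\}.
\]
Use the second estimate for $u\le r/\sqrt d$ and the first for $r/\sqrt d\le u\le r$. This gives
\[
\cD\le Cr\sqrt{\log(2d)}+C\ell\log(2d)\le C\log(2d)\sqrt{v\log(ed/v)}.
\]
The function $v\mapsto v\log(ed/v)$ increases on $(0,1]$. So the hypothesis of Theorem~\ref{thm:ball}, with a large enough constant, implies that of Theorem~\ref{thm:sets}.
\end{proof}

\section{Random Orbits}
\label{sec:orbits}

We now prove Theorem~\ref{thm:orbits}. Here $n=m\abs\Gamma$, and $A$ is a row-standard Gaussian matrix because $\Gamma$ acts orthogonally.

\subsection{Upper Bound}

Let $\chi$ be the character of the representation. The matrix $\E AA^\top$ is block diagonal, with $m$ blocks equal to $(\chi(\gamma^{-1}\gamma'))_{\gamma,\gamma'\in\Gamma}$. For an irreducible character $\chi_\rho$, the matrix $(\chi_\rho(\gamma^{-1}\gamma'))$ is $\abs\Gamma/\dim\rho$ times an orthogonal projection. These projections are mutually orthogonal, by Schur orthogonality. Hence $\norm{\E AA^\top}=\Lambda\abs\Gamma$.

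Also $\norm{\Cov(A)}=\norm{\sum_\gamma\gamma^\top\gamma}=\abs\Gamma$. Thus $\kappa(A)=(1+\Lambda)\abs\Gamma$, and Theorem~\ref{thm:ball} gives the first assertion.

\subsection{Lower Bound}

Suppose a real irreducible representation of dimension $k$ occurs $q$ times in $\R^d$. Its complex constituents have ratio of multiplicity to dimension equal to $q/k$, $2q/k$ or $4q/k$, according as its type is real, complex or quaternionic. So we can choose one with $q/k\ge\Lambda/4$. Since $\Lambda>4$, this forces $q\ge2$.

Identify the corresponding invariant subspace with the $k\times q$ matrices, with $\Gamma$ acting on the left. The projections of the $g^j$ are independent standard Gaussian matrices $G_j$. Stack them into a $p\times q$ matrix $G$, where $p=mk$. Fix a unit vector $x\in\R^k$. For a unit vector $y\in\R^q$, the input $z=xy^\top$ satisfies
\[
\frac1n\norm{Az}_1=\Psi(Gy),\qquad\text{where}\quad\Psi(v_1,\dots,v_m)\coloneqq\frac1n\sum_{j=1}^m\sum_{\gamma\in\Gamma}\abs{\inp{\gamma v_j}x}.
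\]
The function $\Psi$ is positively homogeneous and has Gaussian mean $\sqrt{2/\pi}$. Its mean $\mu$ over the unit sphere of $\R^p$ is therefore at least $\sqrt{2/(\pi p)}$. Left multiplication by an orthogonal matrix preserves both the law of $G$ and the value of $G^\top G$. So whenever $y$ is a function of $G^\top G$,
\begin{equation}
\label{eq:radial}
\E\Psi(Gy)=\mu\,\E\norm{Gy}.
\end{equation}

Write $G=[h\ \ G']$, where $h$ is the first column, and set
\[
w=\frac{G'^\top h}{\norm h},\qquad y_\pm=\frac1{\sqrt2}\Big(1,\pm\frac w{\norm w}\Big).
\]
These are functions of $G^\top G$. The vector $w$ is standard normal in $\R^{q-1}$ and independent of $h$. We have $G'w/\norm w=\norm w\,h/\norm h+h'$, where, given $h$ and $w$, the vector $h'$ is standard normal in $h^\perp$. Hence
\[
2\norm{Gy_\pm}^2=(\norm h\pm\norm w)^2+\norm{h'}^2,\qquad
\norm{Gy_+}-\norm{Gy_-}\ge\frac{\norm h\norm w}{\norm h+\norm w+\norm{h'}}.
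\]
With probability at least $c$, the norms $\norm h$ and $\norm w$ are within constant factors of $\sqrt p$ and $\sqrt q$, and $\norm{h'}\le C\sqrt p$. Using $f(t)=\abs t$ at the two inputs $xy_\pm^\top$, we conclude from \eqref{eq:radial} that
\[
2\,\E\Err(A,\Sph)\ge\mu\,\E\big[\norm{Gy_+}-\norm{Gy_-}\big]\ge\frac{c\sqrt q}{\sqrt p+\sqrt q}\ge c\min\big(1,\sqrt{\Lambda/m}\big).
\]
This proves Theorem~\ref{thm:orbits}.\qed

\section{Partial Circulant Matrices}
\label{sec:circ}

To prove Theorem~\ref{thm:circ}, we combine Theorem~\ref{thm:sets} with the covering estimates of \cite[Section 4]{KMR}, whose derivation we recall. Let $\hat z$ be the unnormalized discrete Fourier transform of $z$. The matrix $\sqrt nM_z$ consists of rows of the circulant matrix generated by $z$, so
\[
\sqrt n\,\norm z_A\le\norm{\hat z}_\infty\le\norm z_1.
\]
Every vector of $T^*$ is $2s$-sparse and has Euclidean norm at most $1$. Its $\ell_1$ norm is thus at most $\sqrt{2s}$, and $r\le\sqrt{2s/n}$.

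Each $z\in T^*$ is the mean of a random vector with values in $\{0,\pm\sqrt{2s}\,e_i\}$. Let $z'$ be the average of $q$ independent copies of this vector, as in Maurey's empirical method. Hoeffding's inequality at each frequency gives $\E\norm{\hat z-\hat z'}_\infty\le C\sqrt{s\log(d)/q}$. There are at most $(2d+1)^q$ possible values of $z'$. Therefore
\[
\log N(T^*,\norm\cdot_A,u/\sqrt n)\le Cs\,u^{-2}\log^2d\qquad(0<u\le\sqrt{2s}).
\]
Choosing a support and applying the volume bound also gives
\[
\log N(T^*,\norm\cdot_A,u/\sqrt n)\le2s\log\big(d(1+2\sqrt{2s}/u)\big).
\]
Use the second estimate for $u\le1$ and the first for $1\le u\le\sqrt{2s}$. We obtain
\[
\cD\le C\sqrt{s/n}\,\log(2s)\log d.
\]
Theorem~\ref{thm:sets} now gives $\Err(A,T)\le\eps$. The last assertion of Theorem~\ref{thm:circ} follows by taking $f(t)=\abs t$ and rescaling $z$.\qed

\begin{thebibliography}{MSW26}

\bibitem[BM22]{BM} D. Bartl and S. Mendelson. Structure preservation via the Wasserstein distance. arXiv:2209.07058.

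\bibitem[CDP15]{CDP} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 2015.

\bibitem[CN22]{CN} Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. \emph{STOC}, 2022. arXiv:2203.01599.

\bibitem[DJR20]{DJR} S. Dirksen, H. C. Jung and H. Rauhut. One-bit compressed sensing with partial Gaussian circulant matrices. \emph{Information and Inference} 9, 2020.

\bibitem[KMR14]{KMR} F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Communications on Pure and Applied Mathematics} 67, 2014.

\bibitem[LP86]{LP} F. Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris} 303, 1986.

\bibitem[LT91]{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

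\bibitem[MSW26]{MSW} S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

\bibitem[Sch06]{Sch} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Advances in Mathematics} 200, 2006.

\bibitem[UZ00]{UZ} A. S. \"Ust\"unel and M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.

\bibitem[Ver18]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Necessity of the Hypotheses}
\label{sec:opt}

\paragraph{The term $\norm{\E AA^\top}$.} Repeat each of $n/q$ independent standard normal rows $q$ times. Then $\norm{\Cov(A)}=q$ and $\norm{\E AA^\top}=qd$. Taking $f(t)=t$ shows that $\Err(A,\Sph)$ is at least the norm of the average row. This norm has expectation of order $\sqrt{qd/n}$. So $n\ge c\eps^{-2}\norm{\E AA^\top}$ is necessary for these matrices.

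\paragraph{The term $\norm{\Cov(A)}$.} Let $d\ge8$ be a power of two, and identify $[d]$ with a vector space over $\mathbb F_2$. Stack the $d$ RHTs whose diagonals are the translates of a single Gaussian vector $g$:
\[
A_{(j,k),i}=(-1)^{k\cdot i}g_{i+j}.
\]
Here $n=d^2$ and $\E AA^\top=dI$, but $\norm{\Cov(A)}=n$. The matrix is even a multiple of an isometry, since $A^\top A=d\norm g^2I$.

The substitution $i\mapsto i+j$ shows that $(Ag)_{j,k}=(-1)^{k\cdot j}(Ag)_{j,k}$. So at least a fraction $\frac12(1-\frac1d)\ge\frac7{16}$ of the entries of $Ag$ vanish. The function $f(t)=\max(1-\abs t,0)$ has $\E f(Z)\le(2\pi)^{-1/2}<0.4$. Hence $\Err(A,\Sph)>0.03$ almost surely.

\paragraph{A logarithmic factor.} As in \cite{CN}, test a stack of $m$ RHTs on the basis vectors. With $f(t)=\abs t$, the values $F_f(e_i)=m^{-1}\sum_j\abs{D^j_{ii}}$ are $d$ independent averages. For $m\ge\log d$, the standard lower bound for moderate deviations shows that their largest deviation is at least $c\sqrt{\log(d)/m}$ with constant probability. So $n\ge c\eps^{-2}\kappa(A)\log d$ can be necessary.

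\paragraph{Joint Gaussianity.} Let $d\ge2$ and $a_k=\sigma_kg$, where $g\sim\mathcal N(0,I_d)$ and the $\sigma_k$ are independent random signs. Every row is standard normal and $\kappa(A)=d+1$. However, $A$ has rank one, so it annihilates a unit vector however large $n$ is.

\paragraph{The denominator in Lemma~\ref{lem:incr}.} Let $d=2$ and $a_k=(g_0,g_k)$, with $g_0,\dots,g_n$ independent standard normals. For small $\alpha>0$ and $n\ge\alpha^{-2}$, take
\[
x=(1,0),\qquad y=(\cos\alpha,\sin\alpha),\qquad f(t)=\alpha\cos(t/\alpha).
\]
Then $\norm{x-y}$ has order $\alpha$ and $\norm{x-y}_A$ has order $\alpha^2$. On the other hand, as $\alpha\to0$,
\[
\norm{F_f(x)-F_f(y)}_{L^2}\ge\norm{F_f(x)}_{L^2}-\norm{\E[F_f(y)\mid g_0]}_{L^2}=\big(1-e^{-1/2}+o(1)\big)\frac\alpha{\sqrt2}.
\]
So Lemma~\ref{lem:incr} is sharp in this example, up to the constant.

\section{Supporting Results}
\label{sec:tools}

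Below, $g$ and $\xi$ are standard normal vectors of the appropriate dimension.

\begin{theorem}[Gaussian concentration; {\cite[Chapter 1]{LT}}]
\label{thm:conc}
If $F$ is $K$-Lipschitz, then $\Prob\{F(g)-\E F(g)\ge t\}\le e^{-t^2/(2K^2)}$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Dudley's inequality; {\cite[Theorem 8.1.6]{Ver}}]
\label{thm:dudley}
Let $(X_t)_{t\in I}$ be a separable process with $\norm{X_s-X_t}_{\psi_2}\le\Delta(s,t)$ for a pseudometric $\Delta$. With probability at least $1-\delta$,
\[
\sup_{s,t\in I}\abs{X_s-X_t}\le C\int_0^\infty\sqrt{\log N(I,\Delta,u)}\,du+C\operatorname{diam}(I)\sqrt{\log(2/\delta)}.
\]
\end{theorem}

The next result is a Gaussian form of the Brascamp--Lieb inequality. An inequality of this type is also used in \cite{MSW} to analyze Hadamard-based random features.

\begin{theorem}[{\cite[Theorem 1]{CDP}}]
\label{thm:holder}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with unit variances and covariance matrix at most $pI$. For nonnegative measurable $h_1,\dots,h_n$,
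\[
\E\prod_kh_k(X_k)\le\prod_k\big(\E h_k(X_k)^p\big)^{1/p}.
\]
\end{theorem}

\begin{theorem}[{\cite[Section 3]{KMR}}, with Dudley's bound on $\gamma_2$]
\label{thm:kmr}
For every bounded set $\mathcal M$ of matrices of the same size,
\[
\E\sup_{M\in\mathcal M}\norm{Mg}\le C\sup_{M\in\mathcal M}\norm M_F+C\int_0^\infty\sqrt{\log N(\mathcal M,\norm\cdot,u)}\,du.
\]
\end{theorem}

\begin{theorem}[Noncommutative Khintchine inequality; \cite{LP}]
\label{thm:nck}
For matrices $M_i$ of the same size and every integer $p\ge1$,
\[
\E\norm[\Big]{\sum_i\xi_iM_i}\le C\sqrt p\,\max\Big\{\tr\Big[\Big(\sum_iM_iM_i^\top\Big)^p\Big],\ \tr\Big[\Big(\sum_iM_i^\top M_i\Big)^p\Big]\Big\}^{1/(2p)}.
\]
\end{theorem}

\begin{theorem}[Dual Sudakov inequality; {\cite[Section 3.3]{LT}}]
\label{thm:sudakov}
Let $B$ be the Euclidean unit ball of $\R^d$ and let $\norm\cdot_*$ be any norm on $\R^d$. For all $u>0$,
\[
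\log N(B,\norm\cdot_*,u)\le C(\E\norm\xi_*)^2/u^2.
\]
\end{theorem}

\end{document}
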